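# The Cut Complexity of Cutting-Plane Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributed bilevel methods, beginning with ADBO, replace the lower-level problem by a bound on a squared residual and approximate this constraint by cutting planes. Their complexity results take the number of cuts as given. We determine how many cuts are needed when the residual has dimension $d$, the upper-level objective is convex, and each approximate problem is solved exactly. The classical bound is exponential in $d$, and adversarial tie-breaking attains it. We show that with consistent tie-breaking the worst case at fixed accuracy is $\exp(\tilde\Theta(d^{2/3}))$. At arbitrary accuracy $\delta$, we prove the bound $\exp(\tilde O(d^{5/6}))\log(1/\delta)$. The upper bounds involve no condition number and hold for Kelley's method with any one convex quadratic constraint. They fail in dimension four if inactive cuts are dropped. We also give an instance of polynomial size, with a linear objective, that requires $2^{\Omega(\sqrt d)}$ cuts.

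## 1 Introduction

A bilevel problem minimizes an upper-level objective subject to the condition that some variables solve a lower-level problem. The ADBO algorithm of Jiao et al. (2023) estimates the lower-level solution by a map $\phi$ and considers the relaxation

$$
\min\ F=\sum_{i=1}^N G_i(x_i,y_i)\quad\text{s.t.}\quad x_i=v\ \ (i\le N),\qquad h:=\big\|(\{y_i\},z)-\phi(v)\big\|^2\le\varepsilon. \tag{1}
$$

The last constraint is replaced by a polytope. When the current point violates the constraint, the linearization of $h$ at that point is added as a new cut.

Cuts are expensive in an asynchronous system, because evaluating $\phi$ involves every worker. Jiao et al. show that the optimal values of the approximate problems converge monotonically, without a rate. Their iteration bound concerns a polytope that has at most $M$ cuts and is frozen at time $T_1$, with $M$ and $T_1$ treated as constants. This leaves the following question:

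***How many cuts are generated before the approximate problem has a nearly feasible solution?***

The standard example for Kelley's method suggests a number exponential in the dimension. For the squared Euclidean residual in (1), the answer is neither exponential nor polynomial.

**Contributions.**

1. For convex objectives and consistent tie-breaking, we bound the number of cuts by $\exp(O((d\log d)^{2/3}))$ at fixed accuracy. We also prove a subexponential bound that is logarithmic in the accuracy (Theorem 1).
2. We show that the exponent $2/3$ is optimal, even for smooth strongly convex objectives (Theorem 2). Convexity, consistent tie-breaking and retention of cuts are each needed for the upper bound (Proposition 1).
3. We construct a polynomial-size instance of linear optimization over a ball that needs superpolynomially many cuts, although every linear program along the way has a unique solution (Theorem 3).

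**Table 1.** Worst-case number of cuts, for a fixed accuracy and a fixed bound on $h$.

| Setting | Cuts | Source |
|---|---|---|
| Nonconvex objective, or arbitrary ties | $\exp(\Theta(d))$ | Classical packing arguments |
| Convex objective, consistent ties | $\exp(\tilde\Theta(d^{2/3}))$ | Theorems 1 and 2 |
| The same, with inactive cuts dropped | Unbounded for $d=4$ | Proposition 1 |

## 2 Related Work

**Cutting planes for nested optimization:** The approach of ADBO has been extended to weakly convex trilevel problems (Jiao et al., 2024a), to zeroth-order constraints (Jiao et al., 2024b), and to nonlinear cuts for deeper hierarchies (Jiao et al., 2026). These works bound the cost of reaching a stationary point of a relaxation. We bound the cost of making the relaxation accurate, in the original setting of convex $h$.

**Complexity of Kelley's method:** The method is due to Cheney and Goldstein (1959) and Kelley (1960). Its usual convergence proof is a packing argument, which is exponential in the dimension. Nemirovski's example (Nesterov, 2004, §3.3.2) gives an exponential lower bound. It uses cuts of a squared norm and selects the iterates adversarially from large sets of minimizers.

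Dimension-free rates are known for stabilized variants (Lemaréchal et al., 1995; Drori and Teboulle, 2016). They are also known for strongly convex objectives, with constants that depend on the conditioning (Zhang et al., 2010; Zhou et al., 2018). Pirani (2026) expresses the number of cuts needed to approximate a quadratic uniformly as a covering number, and notes that this does not bound the length of an actual run from below. Convergence after dropping cuts goes back to Topkis (1970). We know of no earlier bound $\exp(o(d))$ for a ball constraint that is uniform over convex objectives.

**Tools:** We use the moment method for spherical codes (Sidelnikov, 1974; Welch, 1974), the variance identity behind Jung's theorem, and Sudakov's minoration. The deletion argument in Appendix A is of a kind familiar from forbidden submatrices (Füredi and Hajnal, 1992). Lemma 5 is an interpolation in the manner of Afriat (1967). The example in Section 5 is recursive in the manner of Klee and Minty (1972).

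## 3 Cutting Planes for Bilevel Optimization

### 3.1 The Lower-Level Constraint

Let $w$ collect the variables of (1), with $y_i,z\in\mathbb R^m$. Define the *residual* and the *violation* by

$$u(w)=(\{y_i\},z)-\phi(v)\in\mathbb R^d,\qquad e(w)=\|u(w)\|^2-\varepsilon,$$

where $d=(N+1)m$. ADBO assumes that $h$ is convex, which holds when $\phi$ comes from $K=1$ communication round. The zero set of $h$ is then convex. This set is the graph of $\phi$, so $\phi$ and $u$ are affine.

Conversely, every problem $\min\{\Phi(u):u\in\mathbb R^m,\ \|u\|^2\le\varepsilon\}$ arises in this way. Take one worker with lower-level objective $\frac12\|y\|^2-\langle v,y\rangle$. One round with unit step from zero gives $\phi(v)=(v,0)$. Put $G_1(x,y)=\|x\|^2+\Phi(y-x)$. Minimum-norm solutions then have $x=v=0$ and $z=0$ throughout. We therefore state lower bounds for $w=u$. The embedding only doubles $d$.

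### 3.2 Polyhedral Approximation

Write $u_j=u(w_j)$ and $e_j=e(w_j)$. The cut generated at $w_j$ is $\ell_j\le0$, where

$$
\ell_j(w)=e_j+\langle\nabla e(w_j),w-w_j\rangle=e(w)-\|u(w)-u_j\|^2. \tag{2}
$$

Explicitly, $\ell_j=2\langle u_j,u\rangle-\|u_j\|^2-\varepsilon$. Let $\mathcal W$ be the convex set given by the consensus constraints, the initial polytope and any bounds on the variables. The $t$-th approximate problem is

$$
\min\ F(w)\quad\text{s.t.}\quad w\in\mathcal W,\qquad \ell_j(w)\le0\ \ (j<t). \tag{3}
$$

### 3.3 Updating Cutting Planes

The *cut loop* solves (3), adds the cut at the solution $w_t$, and repeats until $e_t<\delta$. This is the exact-solution model of the convergence theorem of Jiao et al. (2023). We do not model errors from their asynchronous inner iterations.

All cuts are kept unless stated otherwise. In the variant *with dropping*, cuts whose multiplier at $w_t$ is zero are removed before $\ell_t$ is added.

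## 4 Discussion

Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 1 (Run).** A *run of length $T$* is a sequence $w_1,\dots,w_T$ of solutions of (3) with all $e_t>0$. It has *range $\Gamma$* if $\max_t e_t\le\Gamma\min_t e_t$.

If the violations are at most $\Delta$, as under the boundedness assumption of ADBO, the points cut off before termination form a run of range $\Delta/\delta$.

**Assumption 1 (Convexity and consistent ties).** $F$ is convex. There is a fixed convex function $F'$ such that each $w_t$ is the unique minimizer of $F'$ among the solutions of (3).

This covers unique solutions, with $F'=0$, and minimum-norm solutions, with $F'=\|\cdot\|^2$.

**Theorem 1 (Upper bounds).** Under Assumption 1, every run of range $\Gamma\ge2$ satisfies

$$T\le\exp\big(C(d\log 2d)^{2/3}\log\Gamma\big), \tag{4}$$

$$T\le\exp\big(Cd^{5/6}(\log 2d)^{1/3}\big)\,\log\Gamma. \tag{5}$$

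The proof is in Appendix A. It uses the constraint only through (2). It therefore applies to every convex quadratic $e$, with $d$ the rank of the Hessian. Taking $e(x,s)=f(x)-s$ and $F=s$ covers Kelley's method for minimizing a convex quadratic $f$ over an arbitrary convex set.

**Theorem 2 (Lower bound).** Let $\varepsilon\ge0$, and let $R$ be an integer with $1\le R\le cd^{1/4}$. There is a $C^\infty$ strongly convex objective on $\mathcal W=\mathbb R^d$, with Lipschitz gradient, that has a run with $1\le e_t\le2^R$ and

$$T\ge\exp\big(cR^{1/3}d^{2/3}\big).$$

The same run occurs with dropping.

The proof is in Appendix B. For range $2$ and large $d$, the maximal length $T^*$ therefore satisfies

$$c\,d^{2/3}\le\log T^*\le C\,(d\log d)^{2/3}.$$

The exponent remains $2/3$ for every range that is polynomial in $d$. Taking $R$ of order $d^{1/4}$ shows that the coefficient of $\log\Gamma$ in (5) cannot be smaller than $\exp(cd^{3/4})$.

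**Proposition 1 (Necessity of the hypotheses).** Let $\varepsilon\ge0$.

(i) For large $d$, there are runs of range $1$ and length at least $\exp(cd)$. They occur for $F=0$ with arbitrary ties, and for a smooth nonconvex $F$ with unique solutions.

(ii) With dropping and $d=4$, for every $T$ some smooth strongly convex objective has a run of range $2$ and length $T$.

Part (i) is essentially Nemirovski's argument. Both parts are proved in Appendix C.

## 5 Example of Polynomial Size

The objective in Theorem 2 is interpolated through the whole run, so its description is long and its condition number is not controlled. Long runs also occur for small inputs.

**Theorem 3 (Linear optimization over a ball).** Let $n\ge1$ and $d=64n^2+1$. There are

- a positive definite diagonal quadratic form $h$ on $\mathbb R^d$,
- a polyhedron $\mathcal W\supseteq\{h\le1\}$ given by at most $2d$ inequalities, and
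- a linear objective,

all rational and of bit size polynomial in $d$, with the following property. For $\varepsilon=1$, each of the first $2^{n+1}-1$ problems (3) has a unique solution, and this solution has $h\ge2$.

Rescaling the coordinates turns $\{h\le1\}$ into the unit ball. The construction is in Appendix D.

## 6 Conclusion

At fixed accuracy, with a convex objective and consistent ties, the cut loop needs $\exp(\tilde\Theta(d^{2/3}))$ cuts in the worst case. If inactive cuts are dropped, no bound in terms of dimension and range alone is possible. Two gaps remain. One is the factor $(\log d)^{2/3}$ in the exponent of (4). The other is the best power of $d$ in (5), which lies between $3/4$ and $5/6$.

## References

- S. Afriat. The construction of utility functions from expenditure data. *Int. Econ. Rev.*, 1967.
- E. Cheney and A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numer. Math.*, 1959.
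- Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Math. Program.*, 2016.
- Z. Füredi and P. Hajnal. Davenport–Schinzel theory of matrices. *Discrete Math.*, 1992.
- Y. Jiao, K. Yang, T. Wu, D. Song and C. Jian. Asynchronous distributed bilevel optimization. *ICLR*, 2023.
- Y. Jiao, K. Yang, T. Wu, C. Jian and J. Huang. Provably convergent federated trilevel learning. *AAAI*, 2024a.
- Y. Jiao, K. Yang and C. Jian. Unlocking trilevel learning with level-wise zeroth order constraints. arXiv:2412.07138, 2024b.
- Y. Jiao, K. Yang and J. Huang. Federated soft poly-level learning over a distributed network with guaranteed convergence. arXiv:2611.17722, 2026.
- J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.
- V. Klee and G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
- C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.
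- Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- F. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.
- V. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mat. Sb.*, 1974.
- D. Topkis. Cutting-plane methods without nested constraint sets. *Oper. Res.*, 1970.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. *NIPS*, 2010.
- S. Zhou, S. Gupta and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. *NeurIPS*, 2018.

## Appendix A: Proof of Theorem 1

An *interval* is a set of consecutive indices of the run. The first lemma says that the residuals in an interval are far apart, yet all close to a common center.

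**Lemma 1.** (a) If $j<k$, then $\|u_k-u_j\|^2\ge e_k$.

(b) Every nonempty interval $I$ carries a probability vector $\lambda^I$ such that

$$\sum_{j\in I}\lambda^I_j\|u_k-u_j\|^2\le e_k\qquad\text{for all }k\in I.$$

***Proof of Lemma 1:*** Part (a) is the inequality $\ell_j(w_k)\le0$.

For (b), let $t=\max I$, and let $\bar w=\sum_{k\in I}\nu_kw_k$ be a convex combination. Suppose that $\ell_j(\bar w)\le0$ for all $j\in I$. The cuts preceding $I$ hold at each $w_k$, so $\bar w$ is feasible for problem $t$. The feasible sets are nested, and hence

$$F(w_t)\le F(\bar w)\le\sum_k\nu_kF(w_k)\le F(w_t).$$

Thus $\bar w$ solves problem $t$, and $w_t$ solves problem $k$ whenever $\nu_k>0$. It follows that $F'(\bar w)\le\sum_k\nu_kF'(w_k)\le F'(w_t)$, so $\bar w=w_t$. This contradicts $\ell_t(w_t)=e_t>0$.

We have shown that $\max_{j\in I}\sum_k\nu_k\ell_j(w_k)>0$ for every $\nu$. By the minimax theorem, some probability vector $\lambda^I$ satisfies $\sum_j\lambda^I_j\ell_j(w_k)>0$ for all $k\in I$. Now apply (2). ∎

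The next lemma is a standard type of bound for spherical codes.

**Lemma 2.** Let $0<\theta<1$ and let $p\ge1$ be an integer. If $L\ge\theta^{-(2p+1)}$ unit vectors in $\mathbb R^D$ have pairwise inner products at most $\theta$, then $p\le12\theta^2(D+2p)$.

***Proof of Lemma 2:*** Draw $a,a'$ independently and uniformly from the vectors, and put $X=\langle a,a'\rangle$. Since $\mathbb EX^{2p+1}=\|\mathbb Ea^{\otimes(2p+1)}\|^2\ge0$,

$$\mathbb E|X|^{2p+1}\le2\,\mathbb EX_+^{2p+1}\le2(\theta^{2p+1}+1/L)\le(2\theta)^{2p+1}.$$

Hence $\mathbb EX^{2p}\le(2\theta)^{2p}$. Let $g,g'$ be independent standard Gaussian vectors. The Cauchy–Schwarz inequality for tensors gives

$$(2p-1)!!=\langle\mathbb Ea^{\otimes2p},\mathbb Eg^{\otimes2p}\rangle\le\big(\mathbb EX^{2p}\cdot\mathbb E\langle g,g'\rangle^{2p}\big)^{1/2}.$$

We have $\mathbb E\langle g,g'\rangle^{2p}=(2p-1)!!\,\mathbb E\|g\|^{2p}\le(2p-1)!!\,(D+2p)^p$, and $(2p-1)!!\ge(p/3)^p$. Therefore $\mathbb EX^{2p}\ge\big(p/(3(D+2p))\big)^p$. Comparing the two bounds proves the lemma. ∎

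Fix $r=\lceil C_0(d\log2d)^{1/3}\rceil$ and $p=\lfloor r/(3\log_2r)\rfloor$. For a large enough absolute constant $C_0$,

$$r>4,\qquad p\ge1,\qquad pr^2>192(d+1+2p). \tag{6}$$

**Lemma 3.** In every nonempty interval $I$, fewer than $4^r$ indices $k$ satisfy $e_k\le(1+1/r)\min_{j\in I}e_j$.

***Proof of Lemma 3:*** Scale so that the minimum is $1$. Suppose that there are $4^r$ such indices, and mark exactly that many.

We construct intervals $I=I_1\supset\dots\supset I_r$, and write $\Lambda_i=\lambda^{I_1}+\dots+\lambda^{I_i}$. Split $I_i$ into two intervals with equally many marked indices, and let $I_{i+1}$ be the one of smaller $\Lambda_i$-mass. Then

$$\Lambda_{i+1}(I_{i+1})\le\tfrac12\Lambda_i(I_i)+1,$$

so $\Lambda_i(I_i)\le2$ for all $i$. If $I_i$ is the last of these intervals containing $j$, then $\Lambda_r(\{j\})=\Lambda_i(\{j\})\le2$. Thus every entry of the probability vector $\lambda=\Lambda_r/r$ is at most $2/r$.

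Put $o=\sum_j\lambda_ju_j$. By Lemma 1(a),

$$V:=\sum_j\lambda_j\|u_j-o\|^2=\frac12\sum_{j,j'}\lambda_j\lambda_{j'}\|u_j-u_{j'}\|^2\ge\frac12\Big(1-\sum_j\lambda_j^2\Big)\ge\frac12-\frac1r.$$

A marked $k\in I_r$ belongs to every $I_i$. Averaging Lemma 1(b) over these intervals gives $\|u_k-o\|^2+V\le1+1/r$. Therefore

$$\|u_k-o\|^2\le\rho^2:=\tfrac12+\tfrac2r.$$

For the $2^{r+1}$ marked indices in $I_r$, consider the unit vectors

$$\rho^{-1}\Big(u_k-o,\ \sqrt{\rho^2-\|u_k-o\|^2}\Big)\in\mathbb R^{d+1}.$$

Their pairwise distances are at least $1/\rho$, so their inner products are at most $1-1/(2\rho^2)\le4/r$. Also $(r/4)^{2p+1}\le r^{3p}\le2^r$. Lemma 2 with $\theta=4/r$ now contradicts (6). ∎

***Proof of (4):*** From now on, scale so that $\min_te_t=1$. The *layer* of $k$ is $\lfloor\log_{1+1/r}e_k\rfloor$. We claim that

$$\text{an interval meeting at most }q\text{ layers has length at most }4^{rq}-1. \tag{7}$$

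By Lemma 3, the lowest layer present occurs at most $4^r-1$ times. Deleting those indices leaves at most $4^r$ intervals, each meeting at most $q-1$ layers. So (7) follows by induction from the trivial case $q=0$.

Since $(1+1/r)^r\ge2$, the run meets at most $1+r\log_2\Gamma$ layers. Hence $T\le4^r\Gamma^{2r^2}$, which gives (4). ∎

For (5), define the *scale* of $k$ by $s(k)=\lfloor\log_4e_k\rfloor$. A *$(q,L)$-staircase* consists of sets $S_1,\dots,S_q$ of $L$ indices each, such that all of $S_i$ precedes all of $S_{i+1}$, the indices in $S_i$ have a common scale $s_i$, and $s_1<\dots<s_q$.

**Lemma 4.** If a $(q,L)$-staircase exists, then $q\log L\le C_1d$, where $C_1$ is absolute.

***Proof of Lemma 4:*** Lemma 1(b), applied to the whole run, gives a point $o$ with $\|u_k-o\|^2\le e_k$ for all $k$. Put $a_k=(u_k-o)/2^{s(k)+1}$. Then $\|a_k\|\le1$, and two such vectors of the same scale are at distance at least $1/2$.

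For $j<k$ we have $\|u_k-u_j\|^2\ge e_k\ge\|u_k-o\|^2$. Expanding gives $2\langle u_j-o,u_k-o\rangle\le\|u_j-o\|^2$, and so $2\langle a_j,a_k\rangle\le2^{s(j)-s(k)}$. For every choice of $k_i\in S_i$, it follows that

$$\Big\|\sum_ia_{k_i}\Big\|^2\le q+\sum_{i<i'}2^{i-i'}\le2q.$$

Sudakov's minoration states that $L$ vectors at pairwise distance at least $1/2$ satisfy $\mathbb E\max_k\langle g,a_k\rangle\ge c\sqrt{\log L}$, where $g$ is a standard Gaussian vector. Consequently

$$cq\sqrt{\log L}\le\mathbb E\sum_i\max_{k\in S_i}\langle g,a_k\rangle\le\sqrt{2q}\;\mathbb E\|g\|\le\sqrt{2qd}.\qquad∎$$

***Proof of (5):*** Put

$$q=\lceil\sqrt d/r\rceil,\qquad L=\lfloor\exp(C_1d/q)\rfloor+1,\qquad B=4^{3r^2q}.$$

By Lemma 4 there is no $(q,L)$-staircase. Each scale meets at most $3r$ layers. By (7), every interval of length $B$ therefore meets at least $q$ scales.

Take $W=\lfloor T/B\rfloor$ consecutive windows of length $B$. Let $R\le1+\log_4\Gamma$ be the number of scales in the run. Let $P_1$ be the set of pairs (scale, window) that occur, so that $|P_1|\ge qW$. Define recursively:

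- $P_i'$ is obtained from $P_i$ by deleting the $L$ earliest pairs of each scale, or all of them if there are fewer.
- $P_{i+1}$ is obtained from $P_i'$ by deleting the pair of smallest scale in each window.

We claim that each $(s,\omega)\in P_i'$ yields an $(i,L)$-staircase with top scale $s$, contained in the windows up to $\omega$. There are windows $\omega_0<\dots<\omega_L=\omega$ with all $(s,\omega_l)\in P_i$. Form $S_i$ by taking one index of scale $s$ from each of $\omega_1,\dots,\omega_L$. If $i>1$, then $P'_{i-1}$ contains a pair $(s',\omega_0)$ with $s'<s$, and induction supplies $S_1,\dots,S_{i-1}$.

Thus $P_q'$ is empty. At most $qLR+(q-1)W$ pairs were deleted, so $W\le qLR$ and $T\le B(qLR+1)$. Since $r=O(\sqrt d)$, each of $\log B$, $\log L$ and $\log q$ is $O(r\sqrt d)$. This proves (5). ∎

## Appendix B: Proof of Theorem 2

We first reduce the construction of an objective to that of a sequence of points.

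**Lemma 5.** Let $u_1,\dots,u_T\in\mathbb R^d$. Let $f_1=0,f_2,\dots,f_T$ be affine functions with $f_t(u_t)=0$ and $f_t(u_k)>0$ for $k<t$. Then there are numbers $\gamma_t>0$ and a $C^\infty$ strongly convex $\Phi$, with Lipschitz gradient, such that

$$\nabla\Phi(u_t)=-\gamma_t\nabla f_t\qquad\text{for all }t.$$

In particular, $u_t$ is the unique minimizer of $\Phi$ on $\{f_t\le0\}$.

***Proof of Lemma 5:*** Define $\pi_t=\beta_t-\gamma_tf_t$ recursively. First choose $\beta_t>\pi_k(u_t)$ for all $k<t$. Then choose $\gamma_t>0$ so large that $\pi_t(u_k)<\beta_k$ for all $k<t$. For small $\mu>0$, the maximum

$$\max_t\big(\pi_t(u)+\mu\|u-u_t\|^2\big)$$

equals its $t$-th term near $u_t$. It is the sum of $\mu\|u\|^2$ and a finite maximum of affine functions. Let $\Phi$ be its convolution with an even smooth probability density of sufficiently small support. ∎

The points will be indexed by a binary tree in *post-order*: left subtree, right subtree, then the node itself. Nodes are words $\alpha\in\{0,1\}^i$ of depth $|\alpha|=i$, with children $\alpha0$ and $\alpha1$.

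**Step 1: Parameters.** Put

$$D=\Big\lfloor\frac{d-1}R\Big\rfloor,\quad\theta=2D^{-1/3},\quad\eta=16\theta^2,\quad b=\Big\lfloor\frac1{2\eta}\Big\rfloor,\quad n=Rb,\quad E_i=(1+\eta)^i.$$

If the constant in $1\le R\le cd^{1/4}$ is small enough, then $D$ exceeds any prescribed absolute constant, $D\ge d/(2R)$, and $R\theta\le1/32$. It follows that

$$3b\le D/2,\qquad E_b\le2,\qquad n\theta^3\le2^{-10},\qquad RD^{2/3}/256\le n\le D.$$

There are vectors $\xi_0,\xi_1,\zeta_0,\zeta_1\in\mathbb R^3$ such that, for $a\in\{0,1\}$,

$$
\begin{gathered}
\|\xi_a\|^2=\tfrac12+\theta,\qquad\|\zeta_a\|^2=(\tfrac12-\theta)\eta,\\
\langle\xi_0,\xi_1\rangle=\langle\xi_{1-a},\zeta_a\rangle=\theta,\qquad\langle\xi_a,\zeta_a\rangle=\theta+\tfrac\eta2.
\end{gathered}\tag{8}
$$

To see this, note that the prescribed Gram matrix of $\xi_0,\xi_1$ is at least $I/2$. The vector in their span with the inner products required of $\zeta_a$ therefore has squared norm at most

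$$2\big(\theta^2+(\theta+\eta/2)^2\big)\le6\theta^2\le(\tfrac12-\theta)\eta.$$

A component in the third direction makes up the difference.

**Step 2: The points.** Choose mutually orthogonal $D$-dimensional subspaces $H_0,\dots,H_{R-1}$ of $\mathbb R^d$. Choose $o_\emptyset$ orthogonal to all of them, with $\|o_\emptyset\|^2=\varepsilon+\frac12-\theta$.

For each node $\alpha$ of depth $i<n$, draw a linear isometry $Q_\alpha:\mathbb R^3\to H_{\lfloor i/b\rfloor}$. It is uniform among those whose range is orthogonal to the ranges drawn at the proper ancestors of $\alpha$. Given the earlier depths, the draws at one depth are independent. Define points and centers by

$$u_{\alpha a}=o_\alpha+\sqrt{E_i}\,Q_\alpha\xi_a,\qquad o_{\alpha a}=o_\alpha+\sqrt{E_i}\,Q_\alpha\zeta_a.$$

The root carries no point. By orthogonality and induction, $e(o_\alpha)=(\frac12-\theta)E_i$ and $e(u_{\alpha a})=E_i$. So the violations of all points lie in $[1,2^R]$.

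Let $j,k$ be proper descendants of a node $\alpha$ of depth $i$, with $|j|=i+1+s$. The vectors $z_j=(u_j-o_\alpha)/\sqrt{E_i}$ and $z_k=(u_k-o_\alpha)/\sqrt{E_i}$ are orthogonal to $o_\alpha$. Hence

$$\frac{\ell_j(u_k)}{2E_i}=\langle z_j,z_k\rangle-\theta-\frac{E_s-1}2. \tag{9}$$

Substituting (8) into (9) gives the following values.

| Position of $j$ and $k$ | Value of (9) |
|---|---|
| $j=\alpha a$, and $k$ is a proper descendant of $j$ | $\eta/2>0$ |
| $j=\alpha0$, and $k$ is in the subtree of $\alpha1$ | $0$ |
| $k=\alpha a$, and $j$ is a child of $k$ | $0$ |
| $k=\alpha a$, and $j$ is a deeper descendant of $k$ | $(E_1-E_s)/2<0$ |
| $k=\alpha1$, and $j$ is a proper descendant of $\alpha0$ | $(1-E_s)/2<0$ |

The only other pairs with $j$ before $k$ are the *cross pairs*, in which $j$ is a proper descendant of $\alpha0$ and $k$ is a proper descendant of $\alpha1$.

**Step 3: Cross pairs.** For a cross pair, write $z_j=Q_\alpha\zeta_0+z_j'$ and $z_k=Q_\alpha\zeta_1+z_k'$. Since $\langle\zeta_0,\zeta_1\rangle\le\eta/2\le\theta/2$, equation (9) shows that $\ell_j(u_k)\ge0$ requires

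$$\langle z_j',z_k'\rangle\ge\tfrac12E_s\tau_s,\qquad\text{where}\quad\tau_s:=1-\frac{1-\theta}{E_s}\ge\frac{\theta+s\eta}{1+s\eta}.$$

We have $\tau_s^2\ge\theta^2/4+8s\theta^3$. For $s\eta\le1$, this follows by squaring $\tau_s\ge(\theta+s\eta)/2$. For $s\eta>1$, it follows from $\tau_s\ge1/2$ and $n\theta^3\le2^{-10}$.

Condition on the isometries at $\alpha$, at its ancestors, and in the subtree of $\alpha1$. Let $H_l'$ be the part of $H_l$ orthogonal to the ranges at $\alpha$ and its ancestors, and let $\Pi_l$ be the projection onto $H_l'$. Then $\dim H_l'\ge D/2$, and both $z_j'$ and $z_k'$ lie in $\bigoplus_lH_l'$. The vector $z_k'$ is now fixed. The law of $z_j'$ is invariant under independent uniform orthogonal transformations of the spaces $H_l'$.

A coordinate $X$ of a uniform unit vector in dimension $D'$ satisfies $\mathbb E\exp(tX)\le\exp(t^2/(2D'))$. The norms $\|\Pi_lz_j'\|$ are deterministic. So $\langle z_j',z_k'\rangle$ is sub-Gaussian with variance proxy

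$$\frac2D\sum_l\|\Pi_lz_j'\|^2\|\Pi_lz_k'\|^2\le\frac{4E_s^2}D.$$

For the last inequality, note first that $\|z_j'\|^2\le E_s$. Also, the subspaces met by $z_j'$ are used only at depths below $i+s+b$. The contributions to $z_k'$ from those depths have total squared norm at most $E_{s+b}\le2E_s$.

The sub-Gaussian tail bound now gives

$$\Pr[\ell_j(u_k)\ge0]\le\exp(-D\tau_s^2/32)\le\exp(-D^{1/3}/32-2s).$$

Call $k$ *bad* if $\ell_j(u_k)\ge0$ for some cross pair $(j,k)$. Given $k$, there are at most $n$ choices of $\alpha$, and then $2^s$ choices of $j$ for each $s\ge1$. Thus $k$ is bad with probability at most $n\exp(-D^{1/3}/32)$. This is at most $1/(2n)$, because $n\le D$ and $D$ is large.

Delete every bad node together with its subtree. Each node of depth $n$ survives with probability at least $1/2$. Fix an outcome with $T\ge2^{n-1}$ surviving non-root nodes, and number them $1,\dots,T$ in post-order.

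**Step 4: The objective.** The surviving nodes before $t$ form a forest. Let $\mathcal A(t)=\{j_1<\dots<j_q\}$ be its set of roots. These are the surviving children of $t$ and the surviving left siblings of $t$ and of its ancestors. By Steps 2 and 3,

$$\ell_j(u_t)=0\ \text{ for }j\in\mathcal A(t),\qquad\ell_j(u_t)<0\ \text{ for all other }j<t. \tag{10}$$

Each $k<t$ lies in the subtree of exactly one $j_i$. Then $j_1,\dots,j_{i-1}\in\mathcal A(k)$, and so

$$\ell_{j_1}(u_k)=\dots=\ell_{j_{i-1}}(u_k)=0<\ell_{j_i}(u_k). \tag{11}$$

The strict inequality is the first row of the table, or $e_k>0$ when $k=j_i$.

By (10) and (11), for small $\kappa>0$ the function $f_t=\sum_i\kappa^i\ell_{j_i}$ vanishes at $u_t$ and is positive at all earlier points. Take $\Phi$ from Lemma 5. The feasible set of problem $t$ contains $u_t$ and is contained in $\{f_t\le0\}$. By induction, $u_t$ is its unique solution. Since $n\ge cR^{1/3}d^{2/3}$, the run has the required length.

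**Step 5: Dropping.** Suppose that the cuts stored at step $t$ include $\mathcal A(t)$. Then $u_t$ is again the solution, with multipliers $\gamma_t\kappa^i>0$ on $\mathcal A(t)$.

These multipliers are unique. By (10), any multiplier vector is supported on $\mathcal A(t)$. The difference of two such vectors gives a combination of the $\ell_{j_i}$ that has zero gradient and vanishes at $u_t$. It therefore vanishes identically, and (11) forces its coefficients to be zero.

So exactly $\mathcal A(t)\cup\{t\}$ is stored at step $t+1$. This set contains $\mathcal A(t+1)$, and the induction continues. ∎

## Appendix C: Proof of Proposition 1

Fix a vector $o$ with $\|o\|^2=\varepsilon$.

(i) A maximal packing of the sphere gives at least $\exp(cd)$ unit vectors $a_t\perp o$ with pairwise inner products at most $1/2$. Put $u_t=o+a_t$. Then $e_t=1$, and $\ell_j(u_t)=2\langle a_j,a_t\rangle-1\le0$ for $j\ne t$. This is a run for $F=0$.

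For unique solutions, take $F(u)=-\sum_t2^{-t}\psi(u-u_t)$, where $\psi\ge0$ is a smooth bump with a unique maximum at $0$. Choose its support so small that the translates are disjoint and $\ell_t>0$ on the $t$-th one.

(ii) Let $\rho=2^{-1/(2T)}$. Choose unit vectors $a_0,a_1,a_2\perp o$ in $\mathbb R^4$ with pairwise inner products $1/(2\rho)$. Put $u_t=o+\rho^ta_{t\bmod3}$. Then $e_t=\rho^{2t}\in[\frac12,1]$, and

$$\rho^{-2j}\ell_j(u_k)=\begin{cases}2\rho^{k-j}-1,&k\equiv j\pmod3,\\ \rho^{k-j-1}-1,&\text{otherwise.}\end{cases}$$

So $\ell_{t-1}$ vanishes at $u_t$ and is positive at all earlier points, while $\ell_{t-2}(u_t)<0$. Apply Lemma 5 with $f_t=\ell_{t-1}$ for $t\ge2$. The first two solutions are $u_1$ and $u_2$. By induction, at each step $t\ge3$ the stored cuts are $\ell_{t-2}$ and $\ell_{t-1}$, the solution is $u_t$, and exactly $\ell_{t-2}$ is dropped. ∎

## Appendix D: Proof of Theorem 3

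**The instance.** Let $D=32n$. Choose diagonal $D\times D$ sign matrices $S_1,\dots,S_n$, each with first entry $+1$, such that the product over every nonempty subset has trace at most $D/2$. Such matrices exist: for random signs, Hoeffding's inequality bounds the failure probability of each subset by $\exp(-n)<2^{-n}$.

The variables are $\sigma\in\mathbb R$ and blocks $(p_i,q_i)\in\mathbb R^D\times\mathbb R^D$ for $i\le n$. Put

$$h=2\sigma^2+\frac1D\sum_{i=1}^n2^{i-1}\big(\|p_i\|^2+\|q_i\|^2\big).$$

Let $\mathbf 1$ be the all-ones vector and $\mathbf e$ the first coordinate vector. Define the affine expressions

$$\chi_1=\mathbf 1,\qquad\chi_{i+1}=p_i+S_iq_i,\qquad k_i=\chi_i-p_i+32D(1-\sigma)\mathbf e,\qquad k_i'=k_i-q_i.$$

Let $\mathcal K=\{k:\|k\|_\infty\le\langle\mathbf e,k\rangle\}$, and define $\mathcal W$ by $\sigma\le1$ and $k_i,k_i'\in\mathcal K$ for all $i$. This takes at most $2d$ inequalities. On $\{h\le1\}$ we have $1-\sigma\ge1/4$, and the entries of $\chi_i-p_i$ and $\chi_i-p_i-q_i$ are at most $4\sqrt D$ in absolute value. Hence $\{h\le1\}\subseteq\mathcal W$.

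We first minimize lexicographically the list

$$1-\sigma,\quad\langle\mathbf e,k_1\rangle,\quad\langle\mathbf e,k_1'\rangle,\quad\dots,\quad\langle\mathbf e,k_n\rangle,\quad\langle\mathbf e,k_n'\rangle. \tag{12}$$

**The run.** For a binary word $\beta$ of length $s$, with $0\le s\le n$, define $w_\beta$ as follows. Set $\sigma=1$. For $i\le s$, let block $i$ be $(\chi_i,0)$ if $\beta_i=0$ and $(0,\chi_i)$ if $\beta_i=1$. All later blocks are zero.

At this point $\chi_i=\prod_{l<i}S_l^{\beta_l}\mathbf 1$ for $i\le s+1$, and $\chi_i=0$ for larger $i$. Each $k_i$ and $k_i'$ equals $0$ or $\chi_i$. Thus $w_\beta\in\mathcal W$ and $h(w_\beta)=2^s+1\ge2$. We show by induction that the loop visits all these points in post-order.

Suppose that $w$ has $\sigma=1$ and agrees with $w_\alpha$ in the blocks before some $i\le|\alpha|$. Let $\iota_l$ be the inner product of their $l$-th blocks, divided by $D$. Then

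$$\ell_\alpha(w)=2^i-2^{|\alpha|}+\sum_{l=i}^{|\alpha|}2^l\iota_l. \tag{13}$$

*Feasibility.* Let $\alpha$ precede $\beta$, and let $i$ be the first block in which $w_\alpha$ and $w_\beta$ differ. Then $i\le|\alpha|$ and $\iota_i=0$. For $l>i$, the number $\iota_l$ is zero or the normalized trace of a nonempty product of the sign matrices, so $\iota_l\le1/2$. Now (13) gives $\ell_\alpha(w_\beta)\le0$.

*Optimality.* Let $w$ be feasible at step $\beta$ and lexicographically no worse than $w_\beta$. Then $\sigma=1$. Suppose that the two points agree in the blocks before $i$.

- If $w_\beta$ has $k_i=0$, then $w$ has $\langle\mathbf e,k_i\rangle\le0$, and hence $k_i=0$.
- If $w_\beta$ has $k_i=\chi_i\ne0$, then the node $\beta_1\cdots\beta_{i-1}0$ precedes $\beta$. By (13), its cut says $\langle\chi_i,p_i\rangle\le0$, that is, $\langle\chi_i,k_i\rangle\ge D$. Since $\|k_i\|_\infty\le\langle\mathbf e,k_i\rangle\le1$, this forces $k_i=\chi_i$.

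The same argument, with the node $\beta_1\cdots\beta_{i-1}1$, then determines $k_i'$. So block $i$ agrees too, and $w=w_\beta$.

**A single linear objective.** The map $w\mapsto(1-\sigma,k_1,k_1',\dots,k_n,k_n')$ is an affine bijection that sends $\mathcal W$ onto $\mathbb R_+\times\mathcal K^{2n}$. Every positive combination of the entries of (12) therefore has compact sublevel sets on $\mathcal W$.

All inequalities in the run have rational coefficients of $O(n)$ bits. By Cramer's rule, the vertices of every feasible region have bit size polynomial in $d$, regardless of the number of cuts. For a suitable $B=2^{\mathrm{poly}(d)}$, the combination of (12) with weights $B^{-1},B^{-2},\dots$ thus orders all these vertices lexicographically. The point $w_\beta$ is the unique lexicographic minimizer, so it is a vertex. It is therefore the unique minimizer of this combination, which is linear up to an additive constant. ∎
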